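# Pairing the Score Groups: A Short Proof that Ada-BF Improves on the Learned Bloom Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

Dai and Shrivastava showed that their adaptive learned Bloom filter (Ada-BF) has a lower false positive rate (FPR) than the learned Bloom filter once the number of score groups is large enough. We give a shorter proof, for the same filter with the same parameters. We pair the groups symmetrically about the middle one and check that each pair lowers the FPR without adding load to the bit array. The proof sums no series and takes no limit. It also needs weaker assumptions and makes "large enough" explicit. A separate argument shows that four groups always suffice and that three may not.

## 1 Introduction

A Bloom filter (Bloom, 1970) answers membership queries for a set $S$ in little space, at the price of some false positives. The learned Bloom filter (LBF) of Kraska et al. (2018), analyzed by Mitzenmacher (2018), first computes a classifier score. It accepts queries with a high score and sends the rest to a Bloom filter. Dai and Shrivastava (2019) introduced Ada-BF, which splits the scores into $g$ groups and uses fewer hash functions as the score rises. Their main result, Theorem 1 of that paper, says that Ada-BF has a lower FPR than an LBF of the same size, under monotonicity assumptions on the scores.

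Varying the number of hash functions goes back to Bruck et al. (2006), and was developed by Zhong et al. (2008) and Bercea et al. (2022). Vaidya et al. (2021) and Sato and Matsui (2024) optimize learned filters that keep a separate array for each group. These works choose their own parameters, so their guarantees do not cover the fixed schedule of Ada-BF. Ada-BF remains a benchmark (Sabale et al., 2026), but we know of no proof of its main theorem other than the original.

**The Existing Proof:** The original argument has three steps.

1. It expands the key counts in their successive differences and rearranges a double sum, to compare the loads of the two filters.
2. It replaces the non-key probabilities by geometric weights and evaluates the resulting FPR in closed form.
3. It bounds that closed form and lets $g$ grow.

**Motivation:** The schedule is symmetric. If the LBF uses $K$ hash functions, then the two groups at distance $d$ from the middle use $K+d$ and $K-d$. In effect, $d$ hash functions have moved to a group with fewer keys and more non-key queries. We can judge each such move on its own.

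**Our Contributions:** 1) We replace the three steps above by one pairing, which proves the theorem with an explicit bound on $g$ (Theorem 1). 2) We find the least number of groups that always suffices (Proposition 1). 3) We give a short proof of the companion theorem on disjoint Ada-BF (Theorem 2). The first result does not depend on the other two.

The schedule, and the idea of comparing loads first, are due to Dai and Shrivastava. Pairing terms of monotone sequences is a classical device, closely related to Chebyshev's sum inequality (Hardy et al., 1952).

**Notations:** Groups $1,\dots,g$ are listed by increasing score. Group $j$ holds $n_j$ keys, and a non-key query falls in it with probability $p_j>0$. We write $n_0=\sum_{j<g}n_j$ and $p_0=\sum_{j<g}p_j$, where sums start at $j=1$. The array has $R\ge2$ bits, the positive integer $K$ is the number of hash functions of the LBF, and $r=\lfloor g/2\rfloor$.

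## 2 Review: Learned Bloom Filter and Ada-BF

We keep the setting of Dai and Shrivastava. The two filters have the same classifier and the same array size, and both accept every query in group $g$ without hashing. That group adds $p_g$ to both FPRs, so only groups $1,\dots,g-1$ affect the comparison.

**Learned Bloom filter:** The *load* of a filter is the number of hash values written to its array. The LBF has load $Kn_0$. Its expected FPR is $p_g+F_L$, where

$$
F_L=\sum_{j<g}p_j\beta^{K},\qquad \beta=1-\Big(1-\frac1R\Big)^{Kn_0}. \tag{1}
$$

**Ada-BF:** Group $j$ uses $K_j$ hash functions, so the load is $L=\sum_{j<g}K_jn_j$. The expected FPR is $p_g+F_A$, where

$$
F_A=\sum_{j<g}p_j\alpha^{K_j},\qquad \alpha=1-\Big(1-\frac1R\Big)^{L}. \tag{2}
$$

These are the customary formulas, which treat the probed bits as independent (see Bose et al., 2008, for the finite-size correction). Both the original theorem and ours compare (1) with (2).

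## 3 A Pairing Argument for Ada-BF

### 3.1 Centering the Hyper-Parameters

Dai and Shrivastava take $K_1=\lfloor K+g/2-1\rfloor$ and drop one hash function from each group to the next. Centered at group $r$, this schedule reads

$$
K_j=K+r-j,\qquad 1\le j\le g-1. \tag{3}
$$

The condition $g\le 2K$ makes all of these numbers positive.

Their theorem assumes that $p_j/p_{j+1}\ge c>1$ and $n_{j+1}>n_j$ for all $j<g$, and that $c\alpha\ge1+\lambda$ for some $\lambda>0$. It concludes that $F_A<F_L$ when $g\le2K$ is sufficiently large.

### 3.2 Analysis of Ada-BF

**Theorem 1:** *Let $4\le g\le 2K$, and let Ada-BF use the schedule (3). Assume that*

$$
n_j\le n_{j+1}\quad\text{and}\quad p_j\ge c\,p_{j+1}\qquad(1\le j\le g-2),
$$

*where $c\alpha\ge1$. If $g$ is even, or if $c^{\,r-1}>3$, then $F_A<F_L$.*

Theorem 1 contains the original theorem. Its assumptions are weaker, and since $r-1\ge(g-3)/2$, it applies to every $g$ with

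$$
3+\frac{2\ln3}{\ln c}<g\le 2K.
$$

The condition $c^{\,r-1}>3$ only serves to pay for the one group left without a partner when $g$ is odd. That group also reduces the load. Counting this saving removes the condition.

**Proposition 1:** *Theorem 1 holds for all $4\le g\le2K$, with no condition on the parity of $g$ or on $c^{\,r-1}$. For $g=3$, the schedule (3) can give $F_A>F_L$, even under the original assumptions on $n_j$, $p_j$ and $c\alpha$.*

## 4 Disjoint Ada-BF

### 4.1 Allocating the Bits

Disjoint Ada-BF gives each group $j<g$ its own filter of $R_j$ bits. As in the original analysis, sizes are real numbers, and a filter with $b$ bits per key has FPR $\mu^b$, where $\mu\approx0.618$. The backup filter of the LBF therefore has FPR $f=\mu^{R/n_0}$.

Dai and Shrivastava choose the sizes so that every group contributes the same amount $t$ to the FPR. To match the FPR of the LBF, we set

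$$
\sum_{j<g}\min(p_j,t)=p_0f,\qquad f_j=\min(1,t/p_j),\qquad R_j=n_j\log_\mu f_j. \tag{4}
$$

For decreasing $p_j$, the first sum rises continuously and strictly from $0$ to $p_0$ as $t$ runs over $[0,p_1]$. So it determines a unique $t\in(0,p_1)$. The allocation (4) equals theirs whenever their sizes are nonnegative. Otherwise it caps the rates at $1$, as Vaidya et al. (2021) also do.

### 4.2 Analysis of Disjoint Ada-BF

**Theorem 2:** *Let $g\ge3$, $p_1>\dots>p_{g-1}$ and $0<n_1\le\dots\le n_{g-1}$. Then the allocation (4) has the same FPR as the LBF, and $\sum_{j<g}R_j<R$.*

Theorem 2 of Dai and Shrivastava is the case where the $p_j$ are geometric and $g$ is large.

## 5 Discussion: Pairing versus the Geometric Bound

The original proof bounds the ratio of the two FPRs by $\frac{1+\lambda}{\lambda}\beta^{r-1}$, and concludes once this factor is at most $1$. This gives a rate of improvement, which the theorem does not assert and the pairing does not need. It also makes "large enough" depend on $\beta$. Since $g\le2K$ and $\beta$ depends on $K$, one must control $\beta$ while $g$ grows. The bound on $g$ in Theorem 1 depends on $c$ alone.

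Theorem 1 also covers every value of $g$ that the original estimate reaches. If $\frac{1+\lambda}{\lambda}\beta^{r-1}\le1$, then $r\ge2$. Together with $c\beta\ge c\alpha\ge1+\lambda$, this gives

$$
c^{\,r-1}\ge\frac{(1+\lambda)^{r-1}}{\beta^{r-1}}\ge\frac{(1+\lambda)^2}{\lambda}\ge4 .
$$

## 6 Conclusion

Apart from at most one unpaired group, Ada-BF arises from the LBF by moving hash functions between symmetric groups, and each move helps. This observation proves the theorem of Dai and Shrivastava. Accounting for the load saved by the unpaired group shows that the advantage starts at four groups.

## Appendix A: Proofs of the Statements

**Proof of Theorem 1:** Note that $r\ge2$ and $0<\alpha<1$, so $c>1$. For $1\le d\le r-1$, pair group $r-d$ with group $r+d$. They use $K+d$ and $K-d$ hash functions. This leaves group $r$, which uses $K$, and for odd $g$ also group $2r$, which uses $K-r$.

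Relative to the LBF, a pair changes the load by $d(n_{r-d}-n_{r+d})\le0$, and an unpaired group cannot raise it. Hence $\alpha\le\beta$, and

$$
F_L-F_A\ \ge\ \alpha^K\sum_{j<g}D_j,\qquad\text{where } D_j=p_j(1-\alpha^{r-j}).
$$

Here $D_r=0$. Since $p_{r+d}\le c^{-d}p_r\le\alpha^dp_r$, each group $r+d<g$ with $d\ge1$ satisfies

$$
D_{r+d}=-p_{r+d}\,\alpha^{-d}(1-\alpha^d)\ \ge\ -p_r(1-\alpha^d). \tag{5}
$$

So every pair contributes a positive amount:

$$
D_{r-d}+D_{r+d}\ \ge\ (p_{r-d}-p_r)(1-\alpha^d)\ >\ 0. \tag{6}
$$

This settles even $g$. For odd $g$ we have $p_1\ge c^{\,r-1}p_r>3p_r$, so by (6) and (5) the outermost pair also pays for group $2r$:

$$
D_1+D_{2r-1}\ >\ 2p_r(1-\alpha^{r-1})\ \ge\ p_r(1-\alpha^{2r-2})\ \ge\ p_r(1-\alpha^r)\ \ge\ -D_{2r}.\qquad\square
$$

**Proof of Proposition 1:** Only the case $g=2r+1\ge5$ remains. Group $2r$ lowers the load by $rn_{2r}\ge n_0/2$. Thus $L\le(K-\frac12)n_0$, which implies $Kn_0\ge(1+\frac1{2K})L$. By Bernoulli's inequality,

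$$
1-\beta\le(1-\alpha)^{1+\frac1{2K}}\le(1-\alpha)\Big(1-\frac{\alpha}{2K}\Big).
$$

This says that $\beta\ge\alpha\big(1+\frac{1-\alpha}{2K}\big)$. A second use of Bernoulli's inequality gives $\beta^K\ge\alpha^K\big(1+\frac{1-\alpha}{2}\big)$. Inequality (6) did not use $c^{\,r-1}>3$, so

$$
\frac{F_L-F_A}{\alpha^K}\ \ge\ \frac{(1-\alpha)p_0}{2}+\sum_{j<g}D_j\ >\ \frac{(1-\alpha)p_0}{2}+D_{2r}.
$$

The right side is nonnegative. Indeed, summing $p_j\ge\alpha^{j-2r}p_{2r}$ over $1\le j\le 2r$ yields

$$
(1-\alpha)p_0\ \ge\ p_{2r}\,\alpha(\alpha^{-2r}-1)\ =\ (\alpha^{1-r}+\alpha)(-D_{2r})\ \ge\ -2D_{2r},
$$

because $\alpha^{1-r}+\alpha\ge\alpha^{-1}+\alpha\ge2$ and $D_{2r}<0$.

For $g=3$, take $K=2$ and $(n_1,n_2,n_3)=(9,10,11)$. Then $(K_1,K_2)=(2,1)$, $L=28$ and $Kn_0=38$. Let $c=1.1/\alpha$, and choose probabilities with $p_1=cp_2=c^2p_3$. The original assumptions hold with $\lambda=0.1$. As $R\to\infty$, we have $1/c\to0$ and $\alpha/\beta\to14/19$, so

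$$
\frac{F_A}{F_L}=\frac{(1+1/1.1)\,\alpha^2}{(1+1/c)\,\beta^2}\ \longrightarrow\ \frac{21}{11}\Big(\frac{14}{19}\Big)^2=\frac{4116}{3971}>1.\qquad\square
$$

**Proof of Theorem 2:** By (4), $\sum_{j<g}p_j(f-f_j)=0$, so the two FPRs agree. Both $f_j$ and $u_j=n_j/(p_jf_j)=n_j/\min(p_j,t)$ are nondecreasing in $j$. Let $k$ be the last index with $f_k\le f$, which exists because $f$ is a weighted mean of the $f_j$. Then $(u_j-u_k)(f-f_j)\le0$ for every $j$. Using $\ln x\le x-1$, we get

$$
\Big(\sum_{j<g}R_j-R\Big)\ln\frac1\mu
=\sum_{j<g}n_j\ln\frac f{f_j}
<\sum_{j<g}u_jp_j(f-f_j)
\le u_k\sum_{j<g}p_j(f-f_j)=0 .
$$

The first inequality is strict because $t<p_1$ and $p_2<p_1$ give $f_1<f_2$, so some $f_j$ differs from $f$. $\square$
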